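# The Exact Round–Accuracy Trade-off in Privacy-Preserving Federated Graph Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When a graph is split among organizations that do not trust a server, a graph neural network (GNN) can use cross-client structure only through privatized messages. We determine what accuracy each number of communication rounds can buy. We consider a fixed number of clients and $n$-node graphs with bounded degree, finitely many attribute values, and public cross-client edges. For every local statistic, such as a GNN loss, a gradient coordinate, or a subgraph count, and every fixed number of rounds, the minimax error under differential privacy is either $O(1)$ or $\Theta(n^{e})$. The exponent $e$ is given by an explicit fractional covering problem, and every rational number in $[1/2,1]$ occurs. For example, counting 6-cycles among three clients in one round has error $\Theta(n^{3/4})$.

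It follows that private training of $L$-layer GNNs takes exactly $\lfloor L/2\rfloor+1$ rounds in total, whether or not cross-client edges are protected. That many rounds give the optimal squared gradient error $O(1/n)$ under pure node-level privacy. With one round fewer, the error stays constant even for a linear GNN, two clients, and messages of unlimited length.

## 1 Introduction

Many graphs used for learning are held by a small number of institutions. Each bank knows its own accounts and internal transfers, but a laundering cycle may pass through several banks. A GNN that detects such a cycle must combine records that no participant can see together. Federated learning does this through rounds of messages, and every message may reveal something about the records behind it.

Guo et al. [1] address both costs with CE-FedGNN. It runs $T$ iterations in $O(T^{3/4})$ rounds and perturbs the exchanged embeddings. They adopt metric differential privacy because standard differential privacy (DP) gives no useful guarantee at the noise levels their method tolerates. Their stationarity bound retains a term proportional to the variance of the embedding noise.

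This leaves the underlying question open. **Under standard DP, how many rounds does learning on a split graph require, and what error is unavoidable with a given number of rounds?** Without privacy, one round suffices because the clients can send their data. Any obstruction must therefore come from privacy itself.

We answer the question for bounded-degree graphs. A pattern in the graph breaks into *pieces*, each known to one client. In an early round, a piece can pass a private summary to an adjacent piece. The pieces left at the end must be joined from simultaneous messages, at a cost set by their fractional cover number. We prove that no private protocol improves on the best strategy of this form.

**The paper makes three contributions.**

- **The minimax error of every local statistic.** Theorems 3.4 and 3.5 match up to constant factors for every fixed number of rounds and every fixed privacy level.
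- **A lower-bound method for large clients.** Each client may apply an arbitrary private mechanism to a constant fraction of the graph, so posteriors need not factor over records. We control them by hiding the signal among three exchangeable batches of random decoys.
- **The exact round complexity of private GNN training.** Theorem 3.6 shows that $\lfloor L/2\rfloor+1$ rounds are necessary and sufficient. This number does not depend on the iteration count or the number of parameters.

## 2 Related Work

**Federated and Private Graph Neural Networks.** FedGCN [2] exchanges aggregated neighbor information before training, and CE-FedGNN [1] periodically exchanges moving averages of embeddings. GAP [3] perturbs aggregations in the centralized setting. These works give algorithms, whereas our lower bounds concern all protocols.

**Graph Statistics under Local Privacy.** When every node is its own client, algorithms and lower bounds are known for triangles [4], and algorithms are known for cycles [5]. Chen and Peng [6] study the role of interaction, and Raskhodnikova et al. [7] study node privacy. The closest algorithm to ours is that of Hu, Wang, and Dong [8]. They count acyclic patterns with error $\tilde O(\sqrt n)$ at bounded degree, using color coding [9] and noisy dynamic programming. Our early rounds follow that plan. Round separations for locally private pointer chasing appear in [10]. Local lower bounds do not apply to clients that aggregate many records before adding noise.

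**Privacy among a Few Parties.** McGregor et al. [11] proved that two-party private inner products need error $\tilde\Omega(\sqrt n)$; see also [12]. Our exponent $1/2$ is this known phenomenon, and we include a short proof for completeness. Auddy, Cai, and Chakraborty [13] study interaction in vertically partitioned private regression. To our knowledge, the exponents above $1/2$ and their dependence on the number of rounds are new.

**Sketches and Joins.** Our algorithm uses random-sign join sketches [14], per-variable hashing as in the HyperCube algorithm [15], and an unbiased one-bit randomizer [16]. Fractional covers govern one-round parallel joins [15] and the sketching complexity of subgraph counting [17]. Those lower bounds restrict message length, while ours do not. Our parity-based planting is similar in spirit to [17], and the revealed decoys are related to pinning [18]. The principle that a linear combination of pattern counts is as hard as its hardest term appears for running time in [19].

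## 3 Method

### 3.1 Problem Statement

There are $N\ge2$ clients, each owning $n/N$ nodes of a simple graph $G$ of maximum degree at most $D$. Each node has an attribute in $\{0,\dots,q\}$, which encodes its features and label. Node names, ownership, and cross-client edges are public. Attributes and internal edges are known only to their owner. Theorem 3.6 also protects cross-client edges.

In each of $R$ rounds, all clients simultaneously broadcast a message. A message may depend on the client's data, the public data, earlier messages, and public and private coins. The output is a function of the transcript $\Pi$, which includes the public coins. As in [1], the adversary sees all messages.

Two graphs of degree at most $D$ are *adjacent* if they differ only in the attribute and internal edges of one node. A protocol is $(\varepsilon,\delta)$-DP if
$$\Pr[\Pi(G)\in E]\le \exp(\varepsilon)\Pr[\Pi(G')\in E]+\delta$$
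for all adjacent $G,G'$ and all events $E$.

Let $\mathrm{Ball}_L(v)$ be the isomorphism type of the rooted subgraph induced by the nodes within distance $L$ of $v$, including owners and attributes. A *local statistic* is a function
$$Q(G)=\sum_v f(\mathrm{Ball}_L(v)).$$
The *error* of a protocol with output $\hat Q$ is $\max_G(\mathbb E(\hat Q-Q(G))^2)^{1/2}$. We fix $N,D,q,L,R,f$ and let $n$ grow.

**Patterns.** The *atoms* of a graph are its edges and its nonzero attributes. For a set $S$ of atoms, $G[S]$ keeps all nodes and only the atoms in $S$. A *pattern* is a connected graph $H$ of degree at most $D$, with owners and attributes. Let $\mathrm{inj}(H,G)$ count the injective maps $V(H)\to V(G)$ that preserve owners and atoms.

**Lemma 3.1.** *Every local statistic has a finite expansion $Q=\sum_H\alpha_H\,\mathrm{inj}(H,\cdot)$ over non-isomorphic patterns of radius at most $L$. If $H$ has a nonempty atom set $\mathcal S$, then*
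$$\alpha_H\,|\mathrm{Aut}(H)|=\sum_{S\subseteq\mathcal S}(-1)^{|\mathcal S\setminus S|}\,Q(H[S]).\tag{1}$$

**Ports and pieces.** A *port* of $H$ is a connected component of the graph formed by all its vertices and its cross-client edges. A single vertex may be a port. Link two private atoms if they have the same owner and touch a common port. The resulting connected classes are the *pieces*.

Write $X$ for the set of ports and $\mathcal P$ for the family of pieces. We also regard a piece as the set of ports it touches. Pieces with the same owner are then disjoint. Distances between pieces are measured in their intersection graph, which is connected.

For a nonempty $\mathcal C\subseteq\mathcal P$, the *fractional cover number* is
$$\tau^*(\mathcal C)=\min\Big\{\sum_{x\in X}y_x:\ y\ge0,\ \ \sum_{x\in P}y_x\ge1\ \text{ for all }P\in\mathcal C\Big\}.$$

**Definition 3.2 (Round exponent).** An *$R$-core* is a nonempty $\mathcal C\subseteq\mathcal P$ such that every piece is within distance $R-1$ of $\mathcal C$. Let $\tau_R$ be the least value of $\tau^*(\mathcal C)$ over $R$-cores. Set
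$$e_R(H)=\min\{1,\tau_R/2\}$$
if $H$ has at least two pieces, and $e_R(H)=0$ otherwise. Finally, for nonzero $Q$, set
$$e_R(Q)=\max\{e_R(H):\alpha_H\ne0\}.$$

### 3.2 A Round-Optimal Algorithm

Pattern counting reduces to the following join problem. Each port $x$ has a public domain $\Omega_x$ of size $O(n)$. The owner of a piece $P$ holds a relation $T_P\subseteq\prod_{x\in P}\Omega_x$. For a constant $\kappa$, each value occurs in at most $\kappa$ tuples of each relation, and adjacent inputs differ by at most $\kappa$ tuple insertions and deletions. The goal is to estimate
$$J=\#\Big\{c\in\prod_{x\in X}\Omega_x:\ c_P\in T_P\text{ for all }P\Big\}.$$

**Random signs.** A *sign system* for a family of pieces draws signs $(\xi_{P,x}(u))_{P\ni x}$ uniformly subject to their product being $1$. It does so independently for each port $x$ and value $u\in\Omega_x$. Signs test equality:
$$\mathbb E\prod_{P\ni x}\xi_{P,x}(u_P)=\mathbf 1[\text{all }u_P\text{ are equal}].\tag{2}$$

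---

**Algorithm 1: Private join count**

**Public setup.**

1. Choose an $R$-core $\mathcal C$ and a cover $y$ attaining $\tau_R$. Let $U=\bigcup\mathcal C$.
2. Give each piece $P$ at distance $j\ge1$ from $\mathcal C$ a *parent* at distance $j-1$, and an *anchor* port $x(P)$ shared with that parent.
3. Independently draw a sign system $\xi$ for $\mathcal P$, a sign system $\zeta$ for $\mathcal C$, and uniformly random maps $h_x:\Omega_x\to[n_x]$ for $x\in U$, where $n_x=\lceil n^{y_x}\rceil$.

**In round $t$, the owner of each piece $P$ at distance $R-t$ from $\mathcal C$ does the following.**

4. Give each $a\in T_P$ the weight
$$\omega_P(a)=\prod_{x\in P}\xi_{P,x}(a_x)\prod_{P'\text{ child of }P}Y_{P'}(a_{x(P')}).$$
Its absolute value is a public constant $M_P$.
5. If $t<R$, release independently for each $u\in\Omega_{x(P)}$ a value $Y_P(u)=\pm\kappa M_P/\tanh(\varepsilon/(2\kappa))$ with mean $\sum_{a\in T_P:\,a_{x(P)}=u}\omega_P(a)$.
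6. If $t=R$, release for each $b\in\prod_{x\in P}[n_x]$, with independent noise,
$$Y_P(b)=\sum_{a\in T_P:\ h(a)=b}\omega_P(a)\prod_{x\in P}\zeta_{P,x}(a_x)+\mathrm{Lap}(\kappa M_P/\varepsilon).$$

**Output** $\hat J=\sum_{b\in\prod_{x\in U}[n_x]}\prod_{P\in\mathcal C}Y_P(b_P)$.

---

**Lemma 3.3.** *If $\tau_R<2$, Algorithm 1 is $(\varepsilon,0)$-DP, $\mathbb E\hat J=J$, and $\operatorname{Var}\hat J=O(n^{\tau_R})$.*

**Theorem 3.4 (Upper bound).** *For every nonzero local statistic $Q$ and every fixed $\varepsilon>0$, some $R$-round $(\varepsilon,0)$-DP protocol has error $O(n^{e_R(Q)})$.*

### 3.3 A Matching Lower Bound

**Theorem 3.5 (Lower bound).** *Suppose $e_R(Q)>0$. There is a constant $C$ such that, for all $n\ge C$, $\varepsilon\le\log n$, and $\delta\le n^{-C}$, every $R$-round $(\varepsilon,\delta)$-DP protocol has error at least*
$$\exp(-C(1+\varepsilon))\,n^{e_R(Q)}.$$
*With any number of rounds, the error is at least $\exp(-C(1+\varepsilon))\sqrt n$. Both bounds hold even if privacy is required only for a change of one private atom.*

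**Remark.** The exponent is unchanged whenever $\varepsilon=o(\log n)$. This covers $R$ releases of normalized embeddings with Gaussian noise of any fixed scale, provided each atom affects $O(1)$ embeddings per round. Such releases are $(O(\sqrt{\log n}),n^{-C})$-DP, so accounting for them with metric DP does not remove the obstruction.

### 3.4 Application to GNN Training

For $L$-layer architectures such as GraphSAGE and GIN, the training objective has the form
$$F(\mathbf W)=\frac1n\sum_v\ell(\mathbf W;\mathrm{Ball}_L(v)),\qquad \mathbf W\in\mathcal W.$$

**Theorem 3.6 (Round complexity of training).** *Fix $L\ge1$, $N\ge2$, $D\ge2$, $q\ge1$, and $\varepsilon>0$.*

*(i) There is an $(\varepsilon,0)$-DP protocol with $\lfloor L/2\rfloor+1$ rounds in which each client sends $O(n)$ numbers. For every loss with $\|\nabla\ell\|\le C_0$ on $\mathcal W$, its transcript determines a convex combination $\hat F$ of the functions $\ell(\cdot\,;b)$ such that*
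$$\mathbb E\sup_{\mathbf W\in\mathcal W}\|\nabla\hat F(\mathbf W)-\nabla F(\mathbf W)\|^2=O(C_0^2/n).$$
*The same bound holds for function values if $|\ell|\le C_0$. The protocol works even if each cross-client edge is known only to the owners of its endpoints, and it protects all edges at a node.*

*(ii) There is a strongly convex objective, built from an $L$-layer linear GraphSAGE model with one trainable weight, with the following property. If $\delta\le n^{-C}$, the output $\hat w$ of any $(\varepsilon,\delta)$-DP protocol satisfies*
$$\mathbb E|F'(\hat w)|^2=\begin{cases}\Omega(1)&\text{with at most }\lfloor L/2\rfloor\text{ rounds},\\ \Omega(1/n)&\text{with any number of rounds.}\end{cases}$$

**Remark.** After the protocol in (i), the server can optimize $\hat F$ with no further communication or privacy cost. Every stationary point $\hat{\mathbf W}$ of $\hat F$ satisfies $\mathbb E\|\nabla F(\hat{\mathbf W})\|^2=O(C_0^2/n)$. One transcript serves all architectures of depth at most $L$.

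## 4 Examples

**Cycles.** In a cycle of length $k$, the pieces are arcs separated by cross-client edges. With $N\ge3$ clients there can be up to $\lfloor k/2\rfloor$ of them. Two arcs have cover number $1$, and three arcs have cover number $3/2$. With four or more arcs, a core of cover number below $2$ consists of at most two consecutive arcs, and such a core reaches at most $2R$ arcs. This gives the cycle entries of Table 1. The last row follows from Appendix D.

*Table 1: Minimax error for $N\ge3$ clients and fixed $\varepsilon$. A trusted curator achieves $O(1)$ in every row.*

| Statistic | Error with $R$ rounds |
|---|---|
| Triangles | $O(1)$ |
| 4-cycles or 5-cycles | $\Theta(n^{1/2})$ |
| 6-cycles or 7-cycles | $\Theta(n^{3/4})$ if $R=1$, otherwise $\Theta(n^{1/2})$ |
| $k$-cycles, $k\ge8$ | $\Theta(n)$ if $2R<\lfloor k/2\rfloor$, otherwise $\Theta(n^{1/2})$ |
| Squared output norm of $L$-layer linear GraphSAGE | $\Theta(n)$ if $2R\le L$, otherwise $\Theta(n^{1/2})$ |

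**All rational exponents.** Let $a<b\le2a$ be integers. Take $b$ ports, and for each set of $a$ ports take one piece with its own client. By symmetry, $\tau_1=b/a$. To realize this as a pattern, create a vertex $(P,x)$ with attribute $1$ whenever $x\in P$. Join the vertices with the same $P$ by a path, and likewise those with the same $x$. The pattern has degree at most $4$ and one-round exponent $b/(2a)$.

## 5 Conclusion

For bounded-degree graphs held by a fixed number of clients, one covering formula determines the private estimation error of every local statistic at every fixed number of rounds. For GNN training it gives a sharp threshold at $\lfloor L/2\rfloor+1$ rounds. At the threshold, standard DP allows vanishing error at the optimal rate. Below it, longer messages do not help.

## 6 Impact and Limitations

The results describe limits and do not yet give a practical training system. The constants grow rapidly with the number of neighborhood types, so real-valued features would need coarse quantization. The degree bound is a promise for both privacy and accuracy.

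The exact exponent for an individual statistic assumes public cross-client edges. If those edges are also protected, Theorems 3.5 and 3.6 remain valid, but particular statistics may have larger exponents. The lower bounds concern information-theoretic privacy of a public transcript. They do not cover cryptographic protocols or secure aggregation.

## Appendix A. Pattern Expansion

**Proof of Lemma 3.1.** For a node $v$ and a set $S$ of atoms of $G$, define
$$\mu_v(S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}f\big(\mathrm{Ball}_L(v)\text{ in }G[S']\big).$$
Möbius inversion gives $Q(G)=\sum_v\sum_S\mu_v(S)$.

If an atom of $S$ lies outside the ball of $v$ in $G[S]$, it affects none of these balls, so $\mu_v(S)=0$. Otherwise $v$ and $S$ form a rooted pattern of radius at most $L$, and $\mu_v(S)$ depends only on its isomorphism type. Collecting terms gives the expansion.

Now apply the alternating sum in (1) to $\mathrm{inj}(H',\cdot)$. It counts the embeddings of $H'$ that use every atom of $H$. There are $|\mathrm{Aut}(H)|$ of these if $H'\cong H$, and none otherwise. ∎

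## Appendix B. Analysis of the Algorithm

### B.1 Proof of Lemma 3.3

**Privacy.** Given the public coins and earlier messages, one tuple affects one released entry. It changes the likelihood of that entry by a factor of at most $\exp(\varepsilon/\kappa)$. Multiplying over at most $\kappa$ tuples gives $(\varepsilon,0)$-DP.

**Early rounds.** Write $\tau=\tau_R$, so $1\le\tau<2$. Any two core pieces satisfy
$$\sum_{x\in P\cap P'}y_x\ge2-\tau>0,\tag{3}$$
so they intersect. Let $J'$ be the sum of $\prod_{P\in\mathcal C}\omega_P(c_P)$ over all assignments $c$ to $U$ with $c_P\in T_P$ for every $P\in\mathcal C$.

Take expectations over the releases of rounds $R-1,\dots,1$ in turn. Each monomial uses at most one entry per piece, so each entry is replaced by its mean. The result is a sum of sign products over families $(a_P)_{P\in\mathcal P}$ of tuples that agree within the core and at the anchors. By (2), only the fully consistent families survive averaging over $\xi$. Hence $\mathbb EJ'=J$.

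Join two values when they occur in a common tuple. This graph has bounded degree. The sum $J'$ has $O(n)$ bounded terms, and each depends only on signs and coins attached to values within bounded distance. Each term is therefore uncorrelated with all but $O(1)$ others, and $\operatorname{Var}J'=O(n)$.

**Last round.** Condition on the weights. Write $\hat J=\sum_{\mathcal K\subseteq\mathcal C}\hat J_{\mathcal K}$, where $\hat J_{\mathcal K}$ uses the data term of $Y_P$ for $P\in\mathcal K$ and the Laplace term for the other core pieces. These summands are orthogonal. They have mean zero, except that $\mathbb E\hat J_{\mathcal C}=J'$ by (2).

Expand $\mathbb E\hat J_{\mathcal K}^2$ over two families of tuples $(a_P)_{P\in\mathcal K}$ and $(\bar a_P)_{P\in\mathcal K}$. For a port $x$ and a value $u$, consider the pieces for which exactly one of $a_{P,x},\bar a_{P,x}$ equals $u$. The expectation over $\zeta$ vanishes unless this set is always empty or consists of all core pieces containing $x$. So in a surviving term, each port is of one of two kinds:

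- *Paired:* $a_{P,x}=\bar a_{P,x}$ for all $P\in\mathcal K$ containing $x$.
- *Split:* every core piece containing $x$ lies in $\mathcal K$, and $\{a_{P,x},\bar a_{P,x}\}$ is the same two-element set for all of them.

Say that two tuples *touch* if they agree at some port. A bounded collection of tuples that is connected under touching can be chosen in $O(n)$ ways. Link $P,P'\in\mathcal K$ if a tuple of one touches a tuple of the other, and call the components *groups*. When $P$ and $P'$ are linked, each tuple of $P'$ touches a tuple of $P$, since the port involved is paired or split.

*Case 1: $\mathcal K\ne\mathcal C$, or there are at least two groups.* Every $P\in\mathcal K$ shares a port with a core piece outside its group. That port must be paired, so the tuples of each group are connected. With $r$ groups there are therefore $O(n^r)$ terms.

Let $r_x$ count the groups that use port $x$. Different groups have different values at $x$, so their hashes agree with probability at most $n_x^{1-r_x}$. If $r_x=0$, the free bucket index contributes a factor $n_x$, because the Laplace terms force its two copies to coincide. Each group contains a piece covered by $y$, so $\prod_xn_x^{r_x}\ge n^r$. The total contribution is at most
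$$O(n^r)\prod_{x\in U}n_x^{1-r_x}=O\Big(\prod_{x\in U}n_x\Big)=O(n^\tau).$$

*Case 2: $\mathcal K=\mathcal C$ and there is one group.* Terms in which both families are consistent contribute exactly $J'^2$. Consider the remaining terms. For any $P$, every tuple is connected to $a_P$ or $\bar a_P$, so there are at most two connected classes. Terms with one class contribute $O(n)$.

There are $O(n^2)$ terms with two classes. In each, $a_P$ and $\bar a_P$ lie in different classes for every $P$, and every port is split. If all the $a_P$ were in one class, both families would be consistent. Hence some $a_P$ and $a_{P'}$ differ at every port of $P\cap P'$. By (3), their hashes agree with probability at most $n^{\tau-2}$. These terms contribute $O(n^\tau)$.

The law of total variance completes the proof. ∎

### B.2 Proof of Theorem 3.4

Estimate the patterns in Lemma 3.1 in parallel, dividing $\varepsilon$ among them. A pattern with at most one piece can be counted by one client. Its count has sensitivity $O(1)$, so Laplace noise gives error $O(1)$. If $\tau_R\ge2$, the estimate $0$ has error $O(n)$.

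Otherwise let $k=|V(H)|$, and publicly color the nodes of $G$ independently and uniformly by $V(H)$. Let $J$ count the embeddings that send each $v$ to a node of color $v$. Then $k^kJ$ has mean $\mathrm{inj}(H,G)$. Its variance is $O(n)$, because each embedding meets $O(1)$ others.

Let $\Omega_x$ consist of the maps from the vertices of port $x$ into $G$ that respect owners, colors, and the port's cross-client edges. Let $T_P$ consist of the tuples at which all atoms of $P$ are present. Then $J$ is the size of this join. The ports and atoms of a piece form a connected subgraph of $H$, so $\kappa=O(1)$. Lemma 3.3 applies. ∎

## Appendix C. Proof of Theorem 3.5

In this appendix, $O(\cdot)$ hides constants independent of $n$ and $\varepsilon$, and $\lesssim$ hides a factor $\exp(O(1+\varepsilon))$. A quantity is *bounded* if its absolute value is $\lesssim1$. Fix a pattern $H$ with $\alpha_H\ne0$ and $e:=e_R(H)=e_R(Q)>0$.

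### C.1 Hard instances

For a set $S$ of atoms of $H$ and $\mathcal A\subseteq\mathcal P$, let $S_{\mathcal A}$ contain the cross-client edges in $S$ and the atoms of $S$ that belong to pieces in $\mathcal A$. Put
$$\beta(S)=\sum_{\mathcal A\subseteq\mathcal P}(-1)^{|\mathcal P\setminus\mathcal A|}Q(H[S_{\mathcal A}]).$$
In the alternating sum of $\beta(S)$ over $S$, all terms with $\mathcal A\ne\mathcal P$ cancel. What remains is (1), which is nonzero. We can therefore fix $S$ with $\beta:=\beta(S)\ne0$.

Let $m=\lfloor n/(N|V(H)|)\rfloor$. Use nodes $(v,j)$ for $v\in V(H)$ and $j\in[m]$, each with the owner of $v$. All other nodes are isolated and have attribute $0$. For each cross-client edge $uv\in S$, include all edges $(u,j)(v,j)$.

A *configuration* $z$ assigns to each piece a finite multiset $z_P$ of tuples in $[m]^P$. A tuple *survives* if no other member of $z_P$ agrees with it at any port. For each surviving tuple $a$, insert the atoms of $S$ that belong to $P$, placing a vertex $v$ of port $x$ at $(v,a_x)$. Call the resulting graph $G(z)$.

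For $c\in[m]^X$, let $z+c_{\mathcal A}$ add the tuple $c_P$ to $z_P$ for each $P\in\mathcal A$. The construction has three properties.

- **(G1)** The degree is at most $D$, and a client's private data depend only on its own pieces.
- **(G2)** Adding a tuple either adds one survivor or removes at most $|P|$ survivors. It therefore changes $O(1)$ atoms and changes $Q$ by $O(1)$.
- **(G3)** Call $c$ *fresh* if no tuple in $z$ has value $c_x$ at any port $x$. For fresh $c$,
$$\sum_{\mathcal A}(-1)^{|\mathcal P\setminus\mathcal A|}Q(G(z+c_{\mathcal A}))=\beta,$$
because the nodes indexed by $c$ form a separate copy of $H[S_{\mathcal A}]$.

### C.2 The square-root bound for any number of rounds

Choose two intersecting pieces $P,P'$. They have different owners. Since $\beta\ne0$, there is a set $\mathcal A\subseteq\mathcal P\setminus\{P,P'\}$ at which the mixed difference of $Q(H[S_{\mathcal A}])$ with respect to adding $P$ and $P'$ is some $\beta'\ne0$.

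Let $s,s'\in\{0,1\}^m$ be independent and uniform. For each $j$, put the diagonal tuple $(j,\dots,j)$ in every piece of $\mathcal A$. Put it in $P$ if $s_j=1$, and in $P'$ if $s'_j=1$. Then $Q$ equals $\beta'\,s\cdot s'$ plus an affine function of $(s,s')$.

The transcript likelihood factors over clients, so $s$ and $s'$ remain independent given $\Pi$. Let $\Sigma,\Sigma'$ be their conditional covariance matrices. The centered bilinear term is orthogonal to all affine functions. With the AM–GM inequality, this gives
$$\operatorname{Var}(Q\mid\Pi)\ge\beta'^2\operatorname{tr}(\Sigma\Sigma')\ge\beta'^2m(\det\Sigma\det\Sigma')^{1/m}.$$
A covariance determinant is the product of the successive affine prediction errors. Therefore
$$\det\Sigma\ge\prod_j\mathbb E\big[\operatorname{Var}(s_j\mid s_{<j},\Pi)\,\big|\,\Pi\big].$$

By group privacy, the posterior odds of $s_j$ given $(s_{<j},\Pi)$ and their inverse are bounded, except with probability $\lesssim\delta$. The same holds for $s'_j$. By Markov's inequality and a union bound, with probability at least $1/2$ all $2m$ factors are $\gtrsim1$. Every estimator thus has mean squared error $\gtrsim m$.

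### C.3 Decoys and posterior estimates

We assume $\delta=0$ until the last paragraph of Section C.5.

Let $\lambda>0$ be a small constant, chosen in Section C.6. For each piece, draw three independent *batches* $A_P,B_P,Z_P$. In each batch, the multiplicities of the tuples in $[m]^P$ are independent Poisson variables with mean $\nu_P=\lambda m^{1-|P|}$. Run the protocol on $G(z^0+A+B+Z)$, where $z^0$ is any fixed configuration.

Inner products, norms, and $\operatorname{avg}$ refer to the uniform probability measure on the port values. Put
$$\tilde Z_P=Z_P/\nu_P-1,\qquad \tilde Z_{\mathcal A}(c)=\prod_{P\in\mathcal A}\tilde Z_P(c_P),$$
and use the same notation for $A$ and $B$. For a Poisson variable $Y$ of mean $\nu$, we have $\mathbb E[Y\varphi(Y)]=\nu\,\mathbb E\varphi(Y+1)$. Hence, for every event $E$,
$$\mathbb E\Big[\mathbf 1_E\prod_{P\in\mathcal A}\frac{Z_P(c_P)}{\nu_P}\Big]=\Pr[E\text{ when }c_{\mathcal A}\text{ is added to }Z].\tag{4}$$

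**Lemma C.1.** *Let $\mathcal G$ be generated by any part of the transcript and by any batches other than $Z_P$, $P\in\mathcal A$. Then $\mathbb E[\tilde Z_{\mathcal A}(c)\mid\mathcal G]$ is bounded.*

*Proof.* For $E\in\mathcal G$, condition on all batches and apply group privacy with (G2). The right side of (4) is then $\lesssim\Pr[E]$. This bounds the conditional expectation of the uncentered product, and the same holds for each subset of $\mathcal A$. Now expand $\tilde Z_{\mathcal A}$. ∎

**Lemma C.2.** *Let $\mathcal G$ be generated by any part of the transcript and by any batches other than $Z_P,B_P$. Every $\mathcal G$-measurable function $\psi$ on $[m]^P$ satisfies*
$$\mathbb E[\langle\psi,\tilde Z_P-\tilde B_P\rangle^2\mid\mathcal G]\lesssim\|\psi\|^2/m.$$
*The same holds with $A_P$ in place of $B_P$.*

*Proof.* The protocol sees only the sum of the batches. Given $\mathcal G$ and $Z_P+B_P$, each point belongs to $Z_P$ or $B_P$ according to an independent fair coin. The conditional second moment is therefore
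$$(\lambda m)^{-2}\sum_a(Z_P+B_P)(a)\,\psi(a)^2.$$
By Lemma C.1 and symmetry, $\mathbb E[(Z_P+B_P)(a)\mid\mathcal G]\lesssim\nu_P$. ∎

Let $\Pi_t$ be the transcript through round $t$, with $\Pi_0$ the public coins. Define
$$\mathcal F_t=\sigma(\Pi_t,A,B),\qquad\mathcal F_t^-=\sigma(\Pi_t,A),$$
$$g_t(\mathcal A)=\mathbb E[\tilde Z_{\mathcal A}\mid\mathcal F_t],\qquad g_t^-(\mathcal A)=\mathbb E[\tilde Z_{\mathcal A}\mid\mathcal F_t^-].$$
These are bounded functions of $c$, and $g_0(\mathcal A)=0$ for nonempty $\mathcal A$. Let $\mathcal P_i$ be the pieces of client $i$. Let $\mathcal E_{i,t}\subseteq\mathcal F_t$ be generated by $\Pi_{t-1}$ together with the round-$t$ messages and the $A,B$ batches of the other clients.

Given $\Pi_{t-1}$, the batches and round-$t$ messages of different clients are independent, because both the prior and the transcript likelihood factor over clients. We use two consequences.

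- **(I1)** We have $g_t(\mathcal A)=\prod_ig_t(\mathcal A\cap\mathcal P_i)$, and likewise for $g_t^-$. The factors of clients other than $i$ are $\mathcal E_{i,t}$-measurable.
- **(I2)** Adding $\mathcal E_{i,t}$ to $\mathcal F_{t-1}$ or $\mathcal F^-_{t-1}$ does not change the conditional law of client $i$'s batches.

The next lemma linearizes the effect of one round on one client, as tested by the other clients.

**Lemma C.3.** *Let $t\ge1$, let $\mathcal A\subseteq\mathcal P_i$, and let $\phi$ be a bounded $\mathcal E_{i,t}$-measurable function of the ports of $\mathcal A$.*

*(a) $\mathbb E\langle\phi,\tilde Z_{\mathcal A}-g_{t-1}(\mathcal A)\rangle^2\lesssim1/m$, and the same holds with $g^-_{t-1}$.*

*(b) With $\Delta_P=g_t(\{P\})-g_{t-1}(\{P\})$,*
$$\mathbb E\Big\langle\phi,\ g_t(\mathcal A)-g_{t-1}(\mathcal A)-\sum_{P\in\mathcal A}\Delta_P\,g^-_{t-1}(\mathcal A\setminus\{P\})\Big\rangle^2\lesssim1/m^2.$$

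*Proof.* (a) By (I2), $\langle\phi,g_{t-1}(\mathcal A)\rangle$ is the best mean-square predictor of $\langle\phi,\tilde Z_{\mathcal A}\rangle$ given $\mathcal F_{t-1}\vee\mathcal E_{i,t}$. The analogous statement holds for $g^-_{t-1}$. In both cases $\langle\phi,\tilde A_{\mathcal A}\rangle$ is a competing predictor, so it suffices to bound its error.

Telescoping gives
$$\langle\phi,\tilde Z_{\mathcal A}-\tilde A_{\mathcal A}\rangle=\sum_{P\in\mathcal A}\langle\psi_P,\tilde Z_P-\tilde A_P\rangle,$$
where $\psi_P$ is obtained by integrating $\phi$ against one centered batch of each other piece. These pieces are disjoint. Each centered batch has $L^1$ norm at most $1+(\text{its size})/(\lambda m)$. Hence $\mathbb E\|\psi_P\|^2\lesssim1$, and Lemma C.2 gives (a).

(b) Order the pieces, and within $\mathcal A$ put $V_P=\prod_{P'<P}\tilde Z_{P'}\prod_{P'>P}\tilde B_{P'}$. Let
$$Y=\sum_{P\in\mathcal A}(\tilde Z_P-\tilde B_P)\big(V_P-g^-_{t-1}(\mathcal A\setminus\{P\})\big).$$
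The terms containing $V_P$ telescope to $\tilde Z_{\mathcal A}-\tilde B_{\mathcal A}$. So the function paired with $\phi$ in (b) equals $\mathbb E[Y\mid\mathcal F_t]-\mathbb E[Y\mid\mathcal F_{t-1}]$. By (I2) and Jensen's inequality, it suffices to show $\mathbb E\langle\phi,Y\rangle^2\lesssim m^{-2}$.

Write $\langle\phi,Y\rangle=\sum_P\langle\psi_P,\tilde Z_P-\tilde B_P\rangle$, where now
$$\psi_P(a)=\big\langle\phi(a,\cdot),\ V_P-g^-_{t-1}(\mathcal A\setminus\{P\})\big\rangle.$$
This function is determined by the transcript and by batches other than $Z_P,B_P$. Exchanging $Z_{P'}$ and $B_{P'}$ for all $P'>P$ in $\mathcal A$ preserves the joint law and leaves $\phi$ and $g^-_{t-1}$ unchanged. Part (a) thus gives $\mathbb E\psi_P(a)^2\lesssim1/m$ for every $a$. Lemma C.2 supplies the second factor $1/m$. ∎

### C.4 Information travels one piece per round

For a nonempty $\mathcal C\subseteq\mathcal P$ with $U=\bigcup\mathcal C$, define
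$$\Phi_t^{\mathcal C}(c_U)=\operatorname{avg}\big[g_t(\mathcal P\setminus\mathcal C)\mid c_U\big].$$

**Lemma C.4.** *If some piece is at distance greater than $t$ from $\mathcal C$, then $\mathbb E\|\Phi_t^{\mathcal C}\|^2\lesssim1/m$.*

*Proof.* We use induction on $t$. For $t=0$ the function is zero. For $t\ge1$, let $\mathcal N$ be the pieces at distance one from $\mathcal C$, and let $\mathcal O$ be those at distance at least two. A subscript $i$ restricts a family to client $i$.

We replace $g_t(\mathcal N_i\cup\mathcal O_i)$ by $g_t(\mathcal N_i)g_{t-1}(\mathcal O_i)$, one client at a time. Their difference is
$$\mathbb E\big[\rho\,(\tilde Z_{\mathcal O_i}-g_{t-1}(\mathcal O_i))\mid\mathcal F_t\big],\qquad\text{where }\rho=\mathbb E[\tilde Z_{\mathcal N_i}\mid\mathcal F_t,(Z_P)_{P\in\mathcal O_i}].$$
The factor $\rho$ is bounded by Lemma C.1.

Fix the values of all ports outside $\bigcup\mathcal O_i$. These include $U$. They also include the ports of $\mathcal N_i$, because pieces of one client are disjoint. Thus $\rho$ does not depend on the remaining ports. By (I1), the product of the other clients' factors is an admissible $\phi$ for Lemma C.3(a). By Jensen's inequality, each replacement changes $\Phi_t^{\mathcal C}$ by a function of expected squared norm $\lesssim1/m$.

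After all replacements we obtain
$$\operatorname{avg}[g_t(\mathcal N)\,g_{t-1}(\mathcal O)\mid c_U]=\operatorname{avg}[g_t(\mathcal N)\,\Phi_{t-1}^{\mathcal C\cup\mathcal N}\mid c_U].$$
Its norm is $\lesssim\|\Phi_{t-1}^{\mathcal C\cup\mathcal N}\|$. Some piece is at distance greater than $t-1$ from $\mathcal C\cup\mathcal N$, so the induction hypothesis applies. ∎

### C.5 The cost of simultaneous messages

A *fractional matching* is a vector $\mu\ge0$ with $\sum_{P\ni x}\mu_P\le1$ for every port $x$. By linear programming duality, its maximum total weight on $\mathcal C$ is $\tau^*(\mathcal C)$.

We use Finner's inequality [20]. On a product probability space, suppose each $f_P\ge0$ depends only on the coordinates in $P$. Then every fractional matching satisfies
$$\operatorname{avg}\prod_Pf_P^{\mu_P}\le\prod_P(\operatorname{avg}f_P)^{\mu_P}.\tag{5}$$

**Lemma C.5.** *Let $(\Delta_P)_{P\in\mathcal C}$ be independent random functions on $[m]^P$. Suppose that $\mathbb E\|\Delta_P\|_\infty^2\lesssim1$, and that $\mathbb E\langle\psi,\Delta_P\rangle^2\lesssim\|\psi\|^2/m$ for every deterministic $\psi$. Let $\Phi$ be a bounded deterministic function on $[m]^U$, and put $T=\langle\Phi,\prod_P\Delta_P\rangle$. Then*
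$$\mathbb ET^2\lesssim\|\Phi\|^2/m\qquad\text{and}\qquad\mathbb ET^2\lesssim m^{-\min\{2,\tau^*(\mathcal C)\}}.$$

*Proof.* The kernel $k_P(a,a')=\mathbb E\Delta_P(a)\Delta_P(a')$ is bounded. As an operator it is positive semidefinite, with norm $\lesssim1/m$ and trace $\lesssim1$. Hence $\operatorname{avg}k_P^2\lesssim1/m$.

Conditioning on all but one $\Delta_P$ proves the first bound. If $P,P'\in\mathcal C$ are disjoint, condition on all the others. The kernel of $\Delta_P\Delta_{P'}$ is $k_P\otimes k_{P'}$, whose norm is $\lesssim m^{-2}$. This proves the second bound in that case.

Now assume that the pieces intersect pairwise, and let $\mu$ be an optimal fractional matching. By independence,
$$\mathbb ET^2=\operatorname{avg}_{c,c'}\ \Phi(c)\Phi(c')\prod_Pk_P(c_P,c'_P).\tag{6}$$
If all $\mu_P\le1/2$, then $|k_P|\lesssim(k_P^2)^{\mu_P}$. Applying (5) to the coordinates $(c_x,c'_x)$ gives the claim.

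Otherwise some $P_0$ has $\mu_{P_0}=1-\theta/2$ with $0\le\theta<1$. Every other piece meets $P_0$, so its weight is at most $\theta/2$. If $\theta=0$, then $\tau^*(\mathcal C)=1$ and the first bound suffices. So assume $\theta>0$.

Fix $c,c'$ outside $P_0$. Let $I$ be the average of the integrand in (6) over the remaining coordinates, and let $b_P$ be the corresponding average of $k_P^2$. We bound $I$ in two ways.

- We have $I=\mathbb E\langle\psi,k_{P_0}\psi'\rangle$, where $\psi,\psi'$ are the two restrictions of $\Phi\prod_{P\ne P_0}\Delta_P$. Thus $|I|\lesssim1/m$.
- Give $P_0$ weight $1/2$ and every other piece weight $\mu_P/\theta\le1/2$. This is a fractional matching on the ports of $P_0$. So (5) gives $|I|\lesssim m^{-1/2}\prod_{P\ne P_0}b_P^{\mu_P/\theta}$.

Raise these bounds to the powers $1-\theta$ and $\theta$ and multiply:
$$|I|\lesssim m^{-\mu_{P_0}}\prod_{P\ne P_0}b_P^{\mu_P}.$$
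Applying (5) to the coordinates outside $P_0$ gives $\mathbb ET^2\lesssim m^{-\sum_P\mu_P}$. ∎

**Lemma C.6.** *Let $\Lambda_t=\operatorname{avg}g_t(\mathcal P)$. Uniformly in $z^0$, we have $\mathbb E\Lambda_R^2\lesssim m^{-2e}$.*

*Proof.* Since $\Lambda_0=0$, it suffices to bound $\Lambda_t-\Lambda_{t-1}$ for each $1\le t\le R$. In $g_t(\mathcal P)=\prod_ig_t(\mathcal P_i)$, replace the factors one at a time by
$$g_{t-1}(\mathcal P_i)+\sum_{P\in\mathcal P_i}\Delta_P\,g^-_{t-1}(\mathcal P_i\setminus\{P\}).$$
By Lemma C.3(b), each replacement changes $\Lambda_t$ by $\lesssim1/m$ in $L^2$.

Expand the resulting product. One term is $\Lambda_{t-1}$. The others are terms $T_{\mathcal C}$, indexed by nonempty families $\mathcal C$ of pieces with distinct owners.

Fix such a family. Let $\mathcal D\subseteq\mathcal F_{t-1}$ be generated by $\mathcal F^-_{t-1}$ and the $B$ batches of the clients with no piece in $\mathcal C$. Conditional independence of the clients gives
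$$T_{\mathcal C}=\Big\langle\Phi,\prod_{P\in\mathcal C}\Delta_P\Big\rangle,\qquad\text{where }\Phi=\mathbb E[\Phi_{t-1}^{\mathcal C}\mid\mathcal D].$$

Given $\mathcal D$, the functions $\Delta_P$ are bounded and independent. For deterministic $\psi$, the variable $\langle\psi,\Delta_P\rangle$ is the increment from $\mathcal F_{t-1}$ to $\mathcal F_t$ of the conditional expectation of $\langle\psi,\tilde Z_P-\tilde B_P\rangle$. The batches $Z_P,B_P$ are not among the generators of $\mathcal D$. Lemma C.2 therefore yields
$$\mathbb E[\langle\psi,\Delta_P\rangle^2\mid\mathcal D]\lesssim\|\psi\|^2/m.$$
So Lemma C.5 applies conditionally on $\mathcal D$, and there are two cases.

- If $\mathcal C$ is an $R$-core, its second bound gives $\mathbb ET_{\mathcal C}^2\lesssim m^{-\min\{2,\tau_R\}}=m^{-2e}$.
- Otherwise some piece is at distance greater than $R-1\ge t-1$ from $\mathcal C$. Its first bound and Lemma C.4 give $\mathbb ET_{\mathcal C}^2\lesssim m^{-1}\mathbb E\|\Phi_{t-1}^{\mathcal C}\|^2\lesssim m^{-2}$. ∎

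**Approximate privacy.** Let $\delta>0$, and let $\gamma$ be one of the uncentered conditional expectations in Lemma C.1. Group privacy and (4) give $\mathbb E[\gamma\mathbf 1_E]\le K(\Pr[E]+O(\delta))$ for $E\in\mathcal G$, where $K=\exp(O(\varepsilon))$. Taking $E=\{\gamma>2K\}$ shows that $\Pr[E]=O(\delta)$. The proof uses $m^{O(1)}$ such variables, so all are bounded outside an event of probability $m^{O(1)}\delta$.

By Jensen's inequality and the Poisson moments, every random variable above has fixed-order moments at most $m^{O(1)}$. Boundedness was used in two ways.

- It was used inside expectations, including for the test functions $\phi$. These can be truncated without changing their measurability. By Cauchy–Schwarz, the exceptional event adds at most $m^{O(1)}\delta^{1/2}$.
- It was used for the hypotheses of Lemma C.5 given $\mathcal D$. By Markov's inequality, these fail with probability at most $m^{O(1)}\delta^{1/2}$. That event adds at most $m^{O(1)}\delta^{1/4}$ to $\mathbb ET_{\mathcal C}^2$.

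Both costs are below $m^{-2}$ if $\delta\le n^{-C}$ with $C$ large. So Lemma C.6 remains valid.

### C.6 Completing the proof

A *positive plant* adds $c_{\mathcal A}$ to the configuration, where $c$ is uniform in $[m]^X$ and $\mathcal A$ is uniform subject to $|\mathcal P\setminus\mathcal A|$ being even. A *negative plant* uses odd parity. By (4), replacing one negative plant with a positive plant changes the probability of a transcript event $E$ by
$$2^{1-|\mathcal P|}\,\mathbb E[\mathbf 1_E\Lambda_R].$$
By Lemma C.6, this is $\lesssim m^{-e}$ in absolute value.

Compare two experiments. One adds $k$ independent positive plants to $A+B+Z$, and the other adds $k$ independent negative plants. Take $k=\lfloor\exp(-C_1(1+\varepsilon))m^e\rfloor$. Replace the plants one at a time, conditioning on the others and placing them in $z^0$. For $C_1$ large, we have $k\le\lambda m$ and the two transcript laws are within total variation distance $1/2$.

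Next compare the values of $Q$. In each replacement step, the expected number of other tuples is at most $4\lambda m|\mathcal P|$. Hence $c$ is fresh with probability $1-O(\lambda)$. The alternating sum in (G3) equals $\beta$ when $c$ is fresh, and is $O(1)$ otherwise. For a small constant $\lambda$, every step therefore moves $\mathbb EQ$ by at least $2^{-|\mathcal P|}|\beta|$ in the same direction. The two means differ by at least
$$d:=2^{-|\mathcal P|}|\beta|\,k.$$

In both experiments $\operatorname{Var}Q=O(m)$. Indeed, given the batch sizes, (G2) and the Efron–Stein inequality bound the variance by a constant times the number of tuples and plants. The conditional mean is $O(1)$-Lipschitz in the batch sizes, whose variances are $O(m)$.

Suppose $k\ge C_2\sqrt m$ for a large constant $C_2$. By Chebyshev's inequality, $Q$ lies within $d/8$ of its mean with probability at least $0.9$. A protocol with error at most $d/40$ is within $d/8$ of $Q$ with probability at least $0.96$. Thresholding its output would distinguish the experiments with advantage at least $0.72$, which exceeds $1/2$. So the error is greater than $d/40\gtrsim m^e$.

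If instead $k<C_2\sqrt m$, then $m^e\lesssim\sqrt m$, and Section C.2 gives the same conclusion. Since $m=\Theta(n)$, Theorem 3.5 follows. ∎

## Appendix D. Proof of Theorem 3.6

### D.1 Sufficiency

Let $p_b$ be the fraction of nodes whose ball has type $b$. There are $O(1)$ types. By Lemma 3.1, each $np_b$ is a linear combination of counts of patterns of radius at most $L$. Patterns without atoms have public counts. We estimate every other count with error $O(\sqrt n)$, without treating any edge as public.

Fix such a pattern $H$, choose a root attaining its radius, and group the vertices into levels by distance from the root. Assign each atom to a client that can see it:

- An attribute goes to its owner.
- An edge between consecutive levels goes to the owner of its odd-level endpoint.
- An edge within a level goes to the owner of either endpoint.

Treat single vertices as ports, and treat the connected components of each client's assigned atoms as pieces. Color coding as in Section B.2 gives a join instance. Changing the attribute and all edges of one node changes $O(1)$ tuples.

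Let $\mathcal C$ consist of the pieces containing the root, so $\tau^*(\mathcal C)=1$. On a shortest path from the root, the edges meeting level $2j+1$ lie in one piece. By induction, that piece is within distance $j$ of $\mathcal C$.

Every atom was assigned through one of its vertices. If that vertex has level $2j+1$, the atom belongs to the piece just described. If it has level $2j>0$, the atom's piece meets the piece for level $2j-1$. If it is the root, the piece lies in $\mathcal C$. So every piece is within distance $\lfloor L/2\rfloor$ of $\mathcal C$.

Lemma 3.3 now gives error $O(\sqrt n)$ in $\lfloor L/2\rfloor+1$ rounds, with $O(n)$ numbers per client. Run all patterns in parallel, dividing $\varepsilon$ among them. Project the resulting estimate of $p$ onto the probability simplex to get $\hat p$ with $\mathbb E\|\hat p-p\|_1^2=O(1/n)$.

Put $\hat F=\sum_b\hat p_b\,\ell(\cdot\,;b)$. For every $\mathbf W\in\mathcal W$,
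$$\|\nabla\hat F(\mathbf W)-\nabla F(\mathbf W)\|\le C_0\|\hat p-p\|_1.$$
The same argument applies to function values. ∎

### D.2 Necessity

Let $\mathbf x$ be the indicator vector of attribute $1$. Let $M$ be the mean-aggregation matrix, with zero rows at isolated nodes. The linear GraphSAGE output is $\mathbf h=M^L\mathbf x\in[0,1]^n$. Put $Q=\sum_v\mathbf h(v)^2$.

Let $H$ be the path $v_0,\dots,v_{2L}$, with attribute $1$ at its two ends and $0$ elsewhere. Assign $v_j$ to client $1$ or $2$ according to the parity of $\lfloor j/2\rfloor$. The mixed difference of $Q$ in the two end attributes is
$$2\sum_v(M^L)_{v,v_0}(M^L)_{v,v_{2L}}.$$
It is zero if any edge is missing and positive if all edges are present. By (1), $\alpha_H\ne0$.

The pieces of $H$ form a chain $P_0,\dots,P_L$ in which only consecutive pieces intersect. Thus $e_R(Q)\ge1/2$ for every $R$. If $2R\le L$, every $R$-core contains a piece of index at most $R-1$ and a piece of index at least $L-R+1\ge R+1$. These two pieces are disjoint, so $e_R(Q)=1$.

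Take the regularized squared loss $\ell(w;v)=(w\,\mathbf h(v))^2+(w-1)^2$ for $w\in[0,1]$. The objective has minimizer
$$w^*=(1+Q/n)^{-1}\in[1/2,1],$$
and $|F'(w)|\ge2|w-w^*|$. Given an output $\hat w$, clip it to $[1/2,1]$ to get $\bar w$, and set $\hat Q=n(1/\bar w-1)$. Then
$$|\hat Q-Q|\le4n|\hat w-w^*|\le2n|F'(\hat w)|.$$
Both claims in (ii) now follow from Theorem 3.5. ∎
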